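# Rounded Filter: The Memory Needed to Predict a Hidden Markov Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much memory is needed to predict the next token of a hidden Markov model (HMM) with $d$ states and $m$ tokens, to within $\varepsilon$ of the optimal log-loss. Sharan, Kakade, Liang and Valiant showed that the last $(\log d)/\varepsilon$ tokens suffice, but their matching lower bound covers only predictors that read a window. We treat all finite-state recurrent predictors. For fixed $m\ge3$, the optimal memory is asymptotic to $\varepsilon^{-1}\log m\,\log(\varepsilon d)$ when $\varepsilon\to0$ and $\varepsilon d\to\infty$, and to $\frac{d-1}{2}\log\frac1{\varepsilon d}$ when $\varepsilon d\to0$. A single formula gives its order uniformly in $d$, $m$ and $\varepsilon$. The upper bounds are attained by a filter that is rounded periodically, and they require no mixing or stability assumption. We also show that a linear recurrence with a softmax output can require width $d^{\Omega(\log(1/\varepsilon))}$, even with exact real arithmetic.

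**Keywords:** Next-token prediction, hidden Markov model, finite memory, recurrent network, logit rank.

## 1. Introduction

Fix a vocabulary $\mathbb O$ of $m$ tokens, and let $Z_1,Z_2,\ldots$ be a random sequence in $\mathbb O$. A next-token predictor reads the sequence from left to right and approximates

$$p_t(z):=\mathsf P(Z_{t+1}=z\mid Z_1,\ldots,Z_t),\qquad z\in\mathbb O .$$

There are two common ways to carry the past forward:

1. The predictor keeps a window of recent tokens, as an $n$-gram model or a sliding-window transformer does.
2. The predictor keeps a state and updates it after each token, as a recurrent network does.

A window is one particular recurrent state, so recurrence can only save memory. Our objective is to find how much it saves when the tokens come from a known HMM.

### 1.1 Math preliminaries: Hidden Markov model and its filter

An HMM with $d$ states consists of a prior $\mu$ for $X_0$ and nonnegative $d\times d$ matrices $\{A_z:z\in\mathbb O\}$ whose sum is row stochastic. Given the past and $X_t=x$, the pair $(Z_{t+1},X_{t+1})$ equals $(z,x')$ with probability $A_z(x,x')$. Thus

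$$P(z_{1:T})=\mu A_{z_1}\cdots A_{z_T}\mathbf 1 .$$

This is the edge-emitting convention. A state-emitting model with transition matrix $A$ and emission matrix $C$ is the case $A_z=\operatorname{diag}(C(\cdot,z))A$. Conversely, every edge-emitting model has a state-emitting version with $md$ states.

**Notation:** Measures are row vectors and functions are column vectors. Logarithms are natural unless marked otherwise. Relative entropy is denoted by $\mathsf D$.

**Filter:** The conditional law $\pi_t$ of $X_t$ given $Z_{1:t}$ satisfies

$$\pi_0=\mu,\qquad \pi_t=\frac{\pi_{t-1}A_{Z_t}}{\pi_{t-1}A_{Z_t}\mathbf 1},\qquad p_t(z)=\pi_tA_z\mathbf 1 .$$

### 1.2 Problem statement

A *predictor with $S$ states* has a fixed initial state $\sigma_0$ and arbitrary maps $F_t,G_t$, with

$$\sigma_t=F_t(\sigma_{t-1},Z_t)\in\{1,\ldots,S\},\qquad q_t=G_t(\sigma_t).$$

Here $q_t$ is a probability vector on $\mathbb O$. The *memory* of the predictor is $\log S$. Writing $Q(z_{1:T})=\prod_{t<T}q_t(z_{t+1})$, its *excess loss* is

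$$\mathcal E:=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathsf E\,\mathsf D(p_t\|q_t)=\limsup_{T\to\infty}\frac1T\,\mathsf E\log\frac{P(Z_{1:T})}{Q(Z_{1:T})}.$$

The problem is to determine $\mathsf M(d,m,\varepsilon)$, the smallest $\log S$ such that every HMM with at most $d$ states and $m$ tokens has an $S$-state predictor with $\mathcal E\le\varepsilon$. This quantity is nondecreasing in $d$ and $m$, and nonincreasing in $\varepsilon$.

**Remark (What is counted).** Only the state carried from one token to the next is counted. The maps may depend on the model and on time, and may be arbitrarily expensive to evaluate. A lower bound on $\mathsf M$ therefore applies to every finite-precision architecture, including the cache of a transformer.

### 1.3 Contributions of this paper

1. We find the first-order asymptotics of $\mathsf M$, with exact constants, on both sides of a transition at $\varepsilon\asymp1/d$ (Thm. 1).
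2. We find $\mathsf M$ up to a universal factor, uniformly in all three parameters (Thm. 2).
3. We give an algorithm, the rounded filter, that attains these bounds for every HMM (Sec. 3).
4. We prove that linear recurrences with a softmax output cannot approximate all HMMs in log-loss with width polynomial in $d$ and $1/\varepsilon$ (Thm. 8).

### 1.4 Relevant literature

The closest work is that of Sharan et al. (2018). They prove that a window of $(\log d)/\varepsilon$ tokens has excess loss at most $\varepsilon$ for every HMM. Such a window uses memory about $\varepsilon^{-1}\log m\log d$. They also prove that its length is optimal up to a constant factor. This leaves open whether a general recurrent state can do better, which is the question answered here. Han et al. (2024) study the complementary problem of sample size when the model is unknown.

Approximate filters are usually analyzed through contraction (Boyen and Koller, 1998; Le Gland and Oudjane, 2004). Feng and Meng (2026) use contraction in the Hilbert metric to build finite recursive filters for positive HMMs. Bounds obtained in this way depend on a contraction coefficient, and a general HMM need not contract. For a fixed process, Marzen and Crutchfield (2017) relate the number of predictive features to the dimension of the distribution of beliefs.

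Memory lower bounds for recurrent networks are known for copying and recall (Jelassi et al., 2024; Arora et al., 2024). To our knowledge, neither the joint order of $\mathsf M$ nor its leading constants were previously determined. The techniques we borrow are credited where they are used.

### 1.5 Outline of the remainder of this paper

Sec. 2 states the formulae for $\mathsf M$. Sec. 3 describes the algorithm, and Sec. 4 describes the models that show it to be optimal. Sec. 5 treats linear recurrences, and Sec. 6 lists open questions. The proofs are in the Appendix.

## 2. Main results: Formula for the memory

**Theorem 1 (Exact asymptotics).** *Fix $m$.*

*(a) Let $m\ge2$. If $\varepsilon\to0$ and $\varepsilon d\to\infty$, then*

$$\mathsf M(d,m,\varepsilon)=(1+o(1))\,\frac{\log m}{\varepsilon}\,\log(\varepsilon d).$$

*(b) Let $m\ge3$. If $\varepsilon d\to0$, with $d\ge2$ either bounded or unbounded, then*

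$$\mathsf M(d,m,\varepsilon)=(1+o(1))\,\frac{d-1}{2}\,\log\frac1{\varepsilon d}.$$

**Theorem 2 (Uniform order).** *There are universal constants $c,\varepsilon_0>0$ such that, for all $d\ge8$, $m\ge2$ and $0<\varepsilon\le\varepsilon_0$,*

$$c\log\binom{N+d}{d}\le\mathsf M(d,m,\varepsilon)\le2\log\binom{N+d}{d},\qquad N:=\left\lceil\frac{\min\{\log m,\,d\}}{\varepsilon}\right\rceil .$$

*Proof.* See Appendix E for both theorems.

**Remark (Window versus recurrence).** For a fixed vocabulary and $\varepsilon\to0$, the theorems compare with the window bound as follows.

| Accuracy | Optimal memory |
|---|---|
| $\varepsilon=d^{-o(1)}$ | The window bound, including its leading constant |
| $\varepsilon=d^{-\alpha}$, $0<\alpha<1$ | $1-\alpha$ times the window bound |
| $\varepsilon\asymp1/d$ | Order $d$, against $d\log d$ for the window bound |
| $\varepsilon\ll1/d$ | Order $d\log\frac1{\varepsilon d}$ |

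The first row says that, at moderate accuracy, no recurrent architecture saves even one percent of the window's memory on every HMM.

## 3. Upper bounds: Rounded filter algorithm

Fix a period $\ell$ and a finite codebook $\mathcal C$ of strictly positive probability vectors. The *rounded filter* starts from $\rho_0=\mu$ and repeats three steps:

1. Predict with $q_{t-1}(z)=\rho_{t-1}A_z\mathbf 1$.
2. Update to $\rho_t^-=\rho_{t-1}A_{Z_t}/q_{t-1}(Z_t)$.
3. If $\ell$ divides $t$, round $\rho_t^-$ to a codeword $\rho_t\in\mathcal C$. Otherwise set $\rho_t=\rho_t^-$.

It stores the last codeword and the tokens seen since then. Hence it has at most $|\mathcal C|\,m^{\ell-1}$ states.

The vectors $\rho_t$ and $\pi_t$ may drift apart. The loss is nevertheless controlled, because each rounding error can be tested against the solution of a backward equation.

**Proposition 3 (Backward identity).** *Suppose $P(z_{1:T})>0$. Let $Y_T=\mathbf 1$ and $Y_{t-1}=A_{z_t}Y_t$. Then*

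$$\log\frac{P(z_{1:T})}{Q(z_{1:T})}=\sum_{t=1}^T\log\frac{\rho_t^-Y_t}{\rho_tY_t}.\tag{1}$$

*Proof.* See Appendix A.1.

Here $Y$ is the backward variable of the forward–backward algorithm (Baum et al., 1970). It is nonnegative and does not depend on the rounding. The first rule below uses its sign, and the second also uses this independence.

**1. Upward rounding:** For an integer $N\ge1$, replace $\rho$ by the probability vector proportional to $\lfloor N\rho(\cdot)\rfloor+1$.

**Proposition 4.** *With upward rounding and $\ell=\lceil\varepsilon^{-1}\log(1+d/N)\rceil$, the left side of (1) is at most $\varepsilon T$ for every $T$ and every sequence of positive probability. Consequently,*

$$\mathsf M(d,m,\varepsilon)\le\log\binom{N+d}{d}+(\ell-1)\log m .\tag{2}$$

*Proof.* See Appendix A.2.

**2. Unbiased rounding:** For $\delta\in(0,1]$, put $v=\rho+(\delta^2/d)\mathbf 1^{\mathsf T}$. Round each coordinate of $v$ at random to an adjacent integer power of $1+\delta$, preserving its mean. Then normalize.

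**Proposition 5.** *There is a universal constant $C$ such that, for $d\ge2$ and $\varepsilon d\le1/3$,*

$$\mathsf M(d,m,\varepsilon)\le(d-1)\Big(\tfrac12\log\tfrac1{\varepsilon d}+\log\log\tfrac1{\varepsilon d}+\log m+C\Big).$$

*Proof.* See Appendix A.3, where the randomness is also removed.

The domination argument behind Prop. 4 is familiar from prediction with expert advice (Herbster and Warmuth, 1998). Unbiased rounding on a geometric grid goes back to approximate counting (Morris, 1978).

**Remark (Dependence on time).** Upward rounding gives a time-invariant predictor after enlarging the state set by a factor of at most four: add $\mu$ to the codebook and allow buffers of every length below $\ell$. Thus Thm. 1(a), and Thm. 2 up to an additive $\log4$, also describe the approximation of an HMM by a deterministic probabilistic automaton. The predictor of Prop. 5 uses either coins or time-dependent maps.

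## 4. Lower bounds: Ring model and hash model

Both models emit independent *rounds*, and the end of a round can be recognized from the tokens.

### 4.1 Ring model

This model forces the predictor to store every coordinate of the filter accurately. Fix integers $L\ge1$ and $n\ge4$, and put

$$\gamma=\frac1{2nL},\qquad \kappa=\frac{(1-\gamma)^L}{2}.$$

The tokens are $0,1,\#$. The states are $0,1,\ldots,L$, and the initial state is $0$.

1. In state $0$, with probability $\gamma$, emit $1$ and move to $L$. Otherwise emit a fair bit and stay.
2. In state $i\ge2$, emit a fair bit and move to $i-1$.
3. In state $1$, with probability $\kappa$, emit a fair bit and move to $L$. Otherwise emit $\#$ and move to $0$, which ends the round.

**Proposition 6.** *On the ring model, every predictor with at most $2^{(n-4)L}$ states has*

$$\mathcal E\ge\frac{1}{2^{11}\,n^3\,4^n\,L}.$$

*Proof.* See Appendix C.

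### 4.2 Hash model

This model forces the predictor to store almost a whole window. It emits a long random array while computing a short hash of a few secretly chosen entries. It then announces its secret choices, followed by the hash. The filter predicts the hash perfectly.

Two features are needed for the exact constant:

1. A predictor that stores 99 percent of the array must still fail on almost all of the hash. Plain recall of one entry does not have this property. We obtain it from the sample-then-extract method of Nisan and Zuckerman (1996) and Vadhan (2004).
2. A pointer and a clock of length $L$ would together cost $L^2$ hidden states. The model instead uses a moving pointer and a coarse random timer, so that $L$ enters the state count only once.

**Proposition 7.** *Fix $a\ge2$. If $\varepsilon\to0$ and $\varepsilon d\to\infty$, then*

$$\mathsf M(d,a+1,\varepsilon)\ge(1-o(1))\,\frac{\log a}{\varepsilon}\,\log(\varepsilon d).$$

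*Proof.* See Appendix D, which contains the full construction.

## 5. Relationship to linear recurrent models

A real-valued state is not covered by a count of bits. Indeed, the unnormalized filter is an exact linear recurrence of width $d$, whose output is a ratio of linear functions. Language models use a softmax output instead.

A *linear-softmax predictor of width $r$* has a state $y_t\in\mathbb R^r$ and arbitrary real matrices $B_t(z)$ and $W_t$, with

$$y_t=y_{t-1}B_t(Z_t),\qquad q_t=\operatorname{softmax}(y_tW_t).$$

These are time-varying versions of the input-switched networks of Foerster et al. (2017). Golowich, Liu and Shetty (2025a,b) identify them with language models of low *logit rank*, and give a learning algorithm from logit queries. The next theorem shows that this class does not contain HMMs at polynomial cost in log-loss.

**Theorem 8.** *There are constants $c>0$ and $d_0$ with the following property. For $d\ge d_0$ and $1/d\le\varepsilon\le(\log d)^{-2}$, there is a binary HMM with at most $d$ states on which every linear-softmax predictor with $\mathcal E\le\varepsilon$ has width*

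$$r\ge d^{\,c\log(1/\varepsilon)}.$$

*Proof.* See Appendix F.

The mechanism is the softmax bottleneck of Yang et al. (2018): the logarithm of a mixture can have high rank. The proof makes this robust to approximation by the generalized discrepancy method of communication complexity (see Sherstov, 2011). No bound on the weights or their precision is assumed.

## 6. Discussion and directions for future work

The optimal predictor combines a window with a coarse belief. For $\varepsilon\gg1/d$ almost all of its memory goes to the window. For $\varepsilon\ll1/d$ almost all of it goes to the belief. Two sets of questions remain.

**1. Constants:** When $\varepsilon d$ tends to a positive limit, we determine only the order of $\mathsf M$. The same is true in the regime of Thm. 1(b) for a binary vocabulary, and for state-emitting models with a fixed vocabulary.

**2. Width:** We do not claim that the exponent in Thm. 8 is optimal. Its proof uses the penalty that log-loss places on large errors in the logits, so it does not give a lower bound in total variation.

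## Appendix A. Proofs of the upper bounds

### A.1 Proof of Prop. 3

For each $t$,

$$\rho_{t-1}Y_{t-1}=\rho_{t-1}A_{z_t}Y_t=q_{t-1}(z_t)\,\rho_t^-Y_t .$$

We have $\rho_0Y_0=P(z_{1:T})>0$, and codewords are strictly positive. By induction, every factor above is positive. Multiply these equations over $t$ and use $\rho_TY_T=1$. ∎

### A.2 Proof of Prop. 4

The integers $\lfloor N\rho(x)\rfloor$ are nonnegative and sum to at most $N$. Hence $|\mathcal C|\le\binom{N+d}{d}$. The rounded vector $\hat\rho$ satisfies

$$\hat\rho(x)\ge\frac{N}{N+d}\,\rho(x)\quad\text{for all }x.$$

Since $Y_t\ge0$, each rounding contributes at most $\log(1+d/N)\le\varepsilon\ell$ to (1). There are at most $T/\ell$ roundings, and the other terms vanish. ∎

### A.3 Proof of Prop. 5

**Cost of one rounding:** Let $\hat v$ be the rounded version of $v$, and let $\hat\rho=\hat v/(\hat v\mathbf 1)$. Fix $Y\ge0$ with $\rho Y>0$. The ratio $R=\hat vY/vY$ has mean one and lies in $[(1+\delta)^{-1},1+\delta]$. Since $v\ge\rho$,

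$$\log\frac{\rho Y}{\hat\rho Y}\le-\log R+\log(\hat v\mathbf 1).$$

For $R\ge1/2$ we have $-\log R\le-(R-1)+(R-1)^2$. Also $\mathsf E\,\hat v\mathbf 1=1+\delta^2$. Jensen's inequality gives

$$\mathsf E\log\frac{\rho Y}{\hat\rho Y}\le2\delta^2.\tag{3}$$

**Size of the codebook:** Define nonnegative integers $f(x)$ by

$$(1+\delta)^{f(x)}=\frac{\hat v(x)}{\min_{x'}\hat v(x')}\le\frac{4d\,v(x)}{\delta^2}.$$

They determine $\hat\rho$. The average of the right side over $x$ is at most $8/\delta^2$. By concavity of the logarithm,

$$\sum_xf(x)\le dB,\qquad B:=\frac{\log(8/\delta^2)}{\log(1+\delta)} .$$

Some coordinate of $f$ is zero. Choosing it first, we obtain

$$|\mathcal C|\le d\binom{\lfloor dB\rfloor+d-1}{d-1}\le\big(2e(2B+1)\big)^{d-1}.$$

This count includes the uniform vector, for which $f=0$.

**The predictor:** Take $\ell=d$ and $\delta^2=\varepsilon d/3$. Let $T_0\ge3(\log d)/\varepsilon$ be a multiple of $d$. At multiples of $T_0$, round to the uniform vector, which contributes at most $\log d$ to (1). At other multiples of $d$, use unbiased rounding with fresh coins.

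For a fixed token sequence, $Y_t$ is deterministic and $\rho_t^-$ depends only on earlier coins. Thus (1) and (3) bound the expected total excess loss up to time $T$ by

$$T\Big(\frac{2\delta^2}{d}+\frac{\log d}{T_0}\Big)\le\varepsilon T .$$

The expected loss in an epoch $[iT_0,(i+1)T_0)$ depends only on the coins of that epoch. In each epoch, fix coins for which it is at most its mean. The resulting deterministic predictor has $\mathcal E\le\varepsilon$. Its memory is at most $(d-1)\log\big(2em(2B+1)\big)$, and $B\le(2/\delta)\log(8/\delta^2)$ gives the claim. ∎

## Appendix B. Two reductions

**Lemma 9 (Rounds).** *Let $Z$ be a concatenation of i.i.d. words from a prefix-free set. Let $\tau$ be the length of the first word, with $\mathsf E\tau<\infty$. Consider either the class of $S$-state predictors or the class of linear-softmax predictors of width $r$. Suppose that, for some integer $\ell^+$, every member satisfies*

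$$\mathsf E\sum_{t<\min\{\tau,\ell^+\}}\mathsf D(p_t\|q_t)\ge g .$$

*Then every member has $\mathcal E\ge g/\mathsf E\tau$.*

*Proof.* Condition on the tokens before the start of a round. The remaining tokens have the original law, and the predictor acts on them as another member of its class. If $\nu$ rounds start before time $T$, the expected excess loss before time $T+\ell^+$ is therefore at least $g\,\mathsf E\nu$. Wald's identity gives $\mathsf E\nu\,\mathsf E\tau\ge T$. Let $T\to\infty$. ∎

**Lemma 10 (Regrouping).** *For every integer $j\ge1$,*

$$\mathsf M(m^jd,\,m,\,\varepsilon/j)\ge\mathsf M(d,\,m^j,\,\varepsilon),\tag{4}$$

$$\mathsf M(d,\,2^j,\,\varepsilon)\ge\mathsf M(d,\,2,\,\varepsilon/j)-j\log2 .\tag{5}$$

*Proof.* For (4), take an HMM on $\mathbb O^j$ and spell out each token one letter at a time. Storing the next state and the unspoken suffix takes at most $m^jd$ states. A predictor for the letters, inspected every $j$ steps, predicts the original tokens with the same $Q$.

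For (5), group the output of a binary HMM into words of length $j$. This gives an HMM with the same states. A predictor for the words gives one for the bits, with the same $Q$, by buffering the current word.

In both cases the excess loss per word is $j$ times the excess loss per letter. ∎

## Appendix C. Proof of Prop. 6

The mean length of a round is $1/\gamma+L/(1-\kappa)\le4nL$.

**The filter:** Let $t=nL$, and suppose $Z_{1:t}=b\in\{0,1\}^t$. Define

$$\xi_i=\sum_{h=0}^{n-1}2^h\,b_{hL+i},\qquad 1\le i\le L .$$

The integer vector $\xi$ determines $b$. The path that stays in state $0$ gives

$$\mathsf P(Z_{1:t}=b,\,X_t=0)=2^{-t}(1-\gamma)^t\ge2^{-t-1}.\tag{6}$$

A path ending in state $i\ge1$ enters the ring at a time $s=hL+i$ and completes $n-1-h$ laps. Its joint probability with $b$ is

$$2^{-t}\cdot2\gamma\,b_s\,(1-\gamma)^{s-1}\kappa^{\,n-1-h}.$$

Summing over $h$ and dividing by the probability in (6) gives

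$$\frac{\pi_t(i)}{\pi_t(0)}=c_i\xi_i,\qquad c_i=\frac{4\gamma\,2^{-n}}{(1-\gamma)^{L+1-i}}\in[4\gamma2^{-n},\,8\gamma2^{-n}].\tag{7}$$

In particular $\sum_ic_i\xi_i\le8\gamma L=4/n\le1$, so $\pi_t(0)\ge1/2$.

**The next $L$ tokens reveal the filter:** Let $\Theta\in\{1,\ldots,L,\infty\}$ be the delay until the next $\#$, with $\infty$ for delays exceeding $L$. Then

$$\mathsf P(\Theta=i\mid Z_{1:t}=b)=(1-\kappa)\,\pi_t(i),\qquad1\le i\le L .$$

The law that the predictor assigns to $\Theta$ depends on $b$ only through $\sigma_t$. Call $b$ *served* if the two laws are within $\eta:=1/(8n2^n)$ in $\ell_1$.

Let $b,b'$ be served strings that lead to the same state, with filters $\pi,\pi'$. Since $1-\kappa\ge1/2$,

$$\sum_{i\ge1}|\pi(i)-\pi'(i)|\le4\eta,\qquad|\pi(0)-\pi'(0)|\le4\eta .$$

Using $\pi(0),\pi'(0)\ge1/2$, we obtain

$$\sum_{i\ge1}\left|\frac{\pi(i)}{\pi(0)}-\frac{\pi'(i)}{\pi'(0)}\right|\le\frac{4\eta}{\pi(0)}\left(1+\frac{1-\pi'(0)}{\pi'(0)}\right)\le16\eta .$$

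By (7), $\|\xi-\xi'\|_1\le16\eta\,2^n/(4\gamma)=L$.

**Counting:** An $\ell_1$ ball of radius $L$ in $\mathbb Z^L$ has at most $2^L\binom{2L}{L}\le8^L$ points. So at most $2^{(n-4)L}8^L\le2^{t-1}$ strings are served. By (6), the unserved strings have total probability at least $1/4$.

Given an unserved string, consider the following tokens, stopped at the first $\#$ or after $L$ steps. The chain rule, data processing and Pinsker's inequality show that their expected excess loss is at least $\eta^2/2$. Lemma 9 applies with $g=\eta^2/8$ and $\ell^+=(n+1)L$. It gives $\mathcal E\ge\eta^2/(32nL)$, which is the stated bound. ∎

## Appendix D. Proof of Prop. 7

### D.1 Linear extractors

We use the following case of the strong extractor of Trevisan (2001), as analyzed by Raz, Reingold and Vadhan (2002). It is linear for each seed because each output bit is a coordinate of a linear encoding of the input.

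**Extractor theorem.** *Fix $\delta>0$ and $C\ge4$. For all large $k$ and $4k\le n'\le Ck$, there are linear maps*

$$H_u:\mathbb F_2^{n'}\to\mathbb F_2^k,\qquad u\in\{0,1\}^w,\qquad w=O(\log^2k),$$

*with the following property. If $V$ is uniform on a set of at least $2^{4k}$ vectors, and $u$ is uniform and independent of $V$, then $(u,H_uV)$ is within total variation $\delta$ of uniform.*

Consequently, for any sets $\mathcal L_u\subset\mathbb F_2^k$ of size at most $\delta2^k$,

$$\#\{v:\ \mathsf P_u(H_uv\in\mathcal L_u)>2\delta\}<2^{4k}.\tag{8}$$

Otherwise the uniform law on these $v$ would contradict the theorem.

### D.2 Construction

Fix $\delta\in(0,1/20)$. Let $k$ and $L$ be large in terms of $a$ and $\delta$; no relation between them is required. Put

$$J=\lceil2/\delta^2\rceil,\quad C_\delta=\lceil5J/\delta\rceil,\quad n=C_\delta k,\quad\bar L=\lfloor(1-\delta)L\rfloor,\quad K=\min\{\bar L,\lceil4n/\delta^3\rceil\}.$$

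The tokens are $0,\ldots,a-1$ and $\#$. Through binary expansion, regard $\{0,\ldots,a-1\}^n$ as a subset of $\mathbb F_2^{n'}$ with $n'=n\lceil\log_2a\rceil$. Let $\iota_i(z)$ be the vector with $z$ in place $i$ and zeros elsewhere. Take the maps $H_u$ from Sec. D.1. Permutations $\psi_{s,i}$ of $\mathbb Z_L$, for $s\le J$ and $i\le n$, are chosen in Sec. D.3.

A round proceeds as follows.

1. Secretly draw a uniform triple $(x,s,u)\in\mathbb Z_L\times\{1,\ldots,J\}\times\{0,1\}^w$. Set a pointer to $x$ and a register $h\in\mathbb F_2^k$ to zero.
2. For each row $i=1,\ldots,n$, apply $\psi_{s,i}$ to the pointer and set a timer to zero. Repeat the following until the timer reaches $K$, and then emit $\#$:
   - Emit a uniform $z\in\{0,\ldots,a-1\}$.
   - If the pointer is zero, add $H_u\iota_i(z)$ to $h$.
   - Decrease the pointer by one modulo $L$.
   - Advance the timer with probability $K/\bar L$.
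3. Emit a fixed-length binary encoding of the final pointer, $s$ and $u$. Then emit the $k$ bits of $h$.

Step 2 uses at most $LJ2^{w+k}n(K+1)$ hidden states. Step 3 emits $\lambda=\lceil\log_2(LJ)\rceil+w+k$ bits, and storing the unspoken suffix uses at most $2^{\lambda+1}$ states. Since $n,K=O(k)$ and $w=o(k)$, the model has at most

$$L\,2^{(1+\delta)k}\tag{9}$$

states. The mean length of a round is $n\bar L+n+\lambda\le nL$.

Every pointer move is a bijection. The tokens preceding the last $k$ bits therefore determine the whole path of the pointer, and hence $h$. On those $k$ bits, $p_t$ is a point mass.

### D.3 Row lengths and permutations

Let $\Lambda=(\Lambda_1,\ldots,\Lambda_n)$ be the row lengths. They are independent of the secret triple and of the emitted symbols. Each has mean $\bar L$. Its variance is zero if $K=\bar L$, and at most $L^2\delta^3/(4n)$ otherwise.

Call $\Lambda$ *regular* if all its entries lie in $[(1-2\delta)L,L]$. Chebyshev's inequality, applied to deviations of $\delta L/2$, shows that $\Lambda$ is regular with probability at least $1-\delta$.

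Given $\Lambda$, let $\phi_{s,i}(x)$ be the pointer when the first symbol of row $i$ is emitted. Thus

$$\phi_{s,1}=\psi_{s,1},\qquad\phi_{s,i}(x)=\psi_{s,i}\big(\phi_{s,i-1}(x)-\Lambda_{i-1}\big).$$

Say that the pair $(x,s)$ *covers* the cells $(i,\phi_{s,i}(x))$, $i\le n$, of an $n\times L$ array. Call $\Lambda$ *spreading* if every set of at least $\delta JL$ pairs covers all but at most $2\delta nL$ cells.

Choose the $\psi_{s,i}$ independently and uniformly. For fixed $\Lambda$, the $\phi_{s,i}$ are then independent uniform permutations. Fix a set of at least $\delta JL$ pairs. A given row has at least $\delta L$ uncovered cells with probability at most

$$2^L(1-\delta)^{\delta JL}\le2^Le^{-2L}\le e^{-L}.$$

These events are independent across rows. If fewer than $\delta n$ of them occur, at most $2\delta nL$ cells are uncovered. A union bound over sets of pairs and sets of rows shows that $\Lambda$ fails to be spreading with probability at most

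$$2^{JL+n}e^{-\delta nL}\le e^{-\delta nL/2}\le\delta .$$

Here we used $J\le\delta n/5$ and $L\ge4/\delta$. By averaging, we may fix the permutations so that the random $\Lambda$ is spreading with probability at least $1-\delta$.

### D.4 A small memory cannot predict the hash

Consider a predictor with $S\le a^{(1-6\delta)nL}$ states. Condition on a regular and spreading $\Lambda$.

The emitted array $U$ is uniform among at least $a^{(1-2\delta)nL}$ possibilities and is independent of $(x,s,u)$. Index the cells of each row from zero, and pad each row with zeros to length $L$. By linearity, the final register is

$$h=H_u\,v(U;x,s),\qquad v(U;x,s):=\big(U(i,\phi_{s,i}(x))\big)_{i\le n}.$$

The predictor's state at the end of step 2 is a function $\sigma(U)$. The announcement in step 3 is a function of $(x,s,u)$. Let $Q(h'\mid\sigma,x,s,u)$ be the probability that the predictor then assigns to the word $h'\in\{0,1\}^k$, and put

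$$\mathcal L_{\sigma,x,s,u}=\{h':\ Q(h'\mid\sigma,x,s,u)\ge2^{-k}/\delta\}.$$

This list has at most $\delta2^k$ elements. Call $(x,s)$ *exposed* for $U$ if

$$\mathsf P_u\big(H_u\,v(U;x,s)\in\mathcal L_{\sigma(U),x,s,u}\big)>2\delta .$$

An array with at least $\delta JL$ exposed pairs is determined by four items:

1. The state $\sigma(U)$.
2. The set of exposed pairs.
3. The vector $v(U;x,s)$ for each exposed pair, which has fewer than $2^{4k}$ possible values by (8).
4. The entries in the cells not covered by exposed pairs, of which there are at most $2\delta nL$.

Since $(4k+1)J\le\delta n$, the number of such arrays is at most

$$S\,2^{JL}\,2^{4kJL}\,a^{2\delta nL}\le S\,a^{3\delta nL}\le a^{(1-3\delta)nL}.$$

Their probability is at most $a^{-\delta nL}\le\delta$. For any other array, $h$ lies in its list with probability at most $\delta+2\delta$.

Removing the conditioning, we find that with probability at least $1-6\delta$, the round is regular and $h$ is outside its list. The round then has length at most $2nL$. The excess loss on its last $k$ bits is

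$$-\log Q(h\mid\sigma,x,s,u)\ge k\log2-\log(1/\delta).$$

For large $k$, Lemma 9 gives

$$\mathcal E\ge\frac{(1-7\delta)\,k\log2}{nL}=\frac{(1-7\delta)\log2}{C_\delta L}.\tag{10}$$

### D.5 Choice of parameters

Given $d$ and $\varepsilon$, take

$$k=\left\lfloor\frac{\log_2(\varepsilon d)}{1+\delta}\right\rfloor,\qquad L=\left\lfloor\frac{(1-8\delta)\log2}{C_\delta\,\varepsilon}\right\rfloor .$$

Both tend to infinity. Since $L\le1/\varepsilon$, the count (9) is at most $d$. The bound (10) exceeds $\varepsilon$. Therefore

$$\mathsf M(d,a+1,\varepsilon)\ge(1-6\delta)\,nL\log a=(1-o(1))\,\frac{(1-6\delta)(1-8\delta)}{1+\delta}\cdot\frac{\log a}{\varepsilon}\log(\varepsilon d).$$

Let $\delta\to0$. ∎

## Appendix E. Proofs of Thm. 1 and Thm. 2

**Thm. 1(a):** In (2), take $N=\lceil1/(\varepsilon\log(\varepsilon d))\rceil$. Then $\varepsilon N\to0$ and $\log(1+d/N)\le(1+o(1))\log(\varepsilon d)$. Hence

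$$\log\binom{N+d}{d}\le N\log\big(e(1+d/N)\big)=o\big(\varepsilon^{-1}\log(\varepsilon d)\big),$$

and the second term of (2) gives the upper bound.

For the lower bound, fix $j\ge2$. By (4) and Prop. 7,

$$\mathsf M(d,m,\varepsilon)\ge\mathsf M(\lfloor d/m^j\rfloor,m^j,j\varepsilon)\ge(1-o(1))\,\frac{\log(m^j-1)}{j\varepsilon}\log(\varepsilon d).$$

Let $j\to\infty$. ∎

**Thm. 1(b):** The upper bound is Prop. 5. For the lower bound, take $L=d-1$, and let $n$ be the largest integer with $2^{11}n^34^n\varepsilon d\le1$. The excess loss in Prop. 6 then exceeds $\varepsilon$, so

$$\mathsf M(d,m,\varepsilon)\ge(n-4)(d-1)\log2=(d-1)\Big(\tfrac12\log\tfrac1{\varepsilon d}-O\big(\log\log\tfrac1{\varepsilon d}\big)\Big).\qquad∎$$

**Thm. 2, upper bound:** Use (2) with the stated $N$. If $\log m>d$, then $N\ge d/\varepsilon$ and $\ell=1$. Otherwise,

$$(\ell-1)\log m\le N\log(1+d/N)\le\log\binom{N+d}{d}.$$

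**Thm. 2, lower bound:** Define

$$\Phi(x,y)=x\log(1+y/x)+y\log(1+x/y).$$

This function is symmetric, increasing in each argument, and homogeneous of degree one. It satisfies

$$\log\binom{N+d}{d}\le\Phi(d,N),\qquad\Phi(x,y)\le x\log(1+y/x)+x .$$

We first show that, for a universal $c'>0$, all $d\ge8$ and all small $\varepsilon$,

$$\mathsf M(d,2,\varepsilon)\ge c'\,\Phi(d,1/\varepsilon).\tag{11}$$

There are three cases, with suitable universal constants $c_1$ and $C_1$.

1. If $\varepsilon d\ge C_1$, apply Thm. 1(a).
2. If $\varepsilon d\le c_1$, then (4) gives $\mathsf M(d,2,\varepsilon)\ge\mathsf M(\lfloor d/4\rfloor,4,2\varepsilon)$. Apply Thm. 1(b).
3. If $c_1<\varepsilon d<C_1$, apply the second case with $\lfloor c_1/\varepsilon\rfloor$ states. This gives a lower bound of order $1/\varepsilon$, which is also the order of $\Phi(d,1/\varepsilon)$.

For general $m$, let $j=\min\{\lfloor\log_2m\rfloor,d\}$. By (5) and (11),

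$$\mathsf M(d,m,\varepsilon)\ge c'\,\Phi(d,j/\varepsilon)-j\log2 .$$

Since $\Phi(d,j/\varepsilon)\ge\Phi(j,j/\varepsilon)\ge j\log(1/\varepsilon)$, the subtracted term is at most half the first for small $\varepsilon$. Finally, $N\le3j/\varepsilon$, so $\Phi(d,N)\le3\Phi(d,j/\varepsilon)$. ∎

## Appendix F. Proof of Thm. 8

**The model:** Let $j=\lfloor\frac12\log_2d\rfloor$, and let $k$ be the largest odd integer not exceeding $\frac1{24}\log(1/\varepsilon)$.

A round consists of two independent uniform strings $\alpha,\beta\in(\{0,1\}^j)^k$, followed by one more bit. Put $s_i=(-1)^{\langle\alpha_i,\beta_i\rangle}$. The model secretly picks a uniform $i\le k$, stores $\alpha_i$, and computes $s_i$. Its last bit equals $1$ with probability $\frac12(1+s_i/2)$. This takes at most $k(2jk+1)2^{j+1}\le d$ states for large $d$.

With $\bar s=\frac1k\sum_is_i$, the true log-odds of the last bit are

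$$f(\alpha,\beta)=\log\frac{1+\bar s/2}{1-\bar s/2}=\sum_{l\text{ odd}}\frac2l\Big(\frac{\bar s}{2}\Big)^l,\qquad|f|\le\log3 .$$

Let $\chi=\prod_is_i$. The $s_i$ are independent with nonnegative means, so every monomial in them has nonnegative mean. The coefficient of $\chi$ in $\bar s^k$ is $k!/k^k\ge e^{-k}$. Hence

$$\mathsf E[\chi f]\ge\frac2k(2e)^{-k}\ge\theta:=e^{-3k}.\tag{12}$$

Since $\chi$ is a Hadamard matrix of order $2^{jk}$, all functions $u,v$ satisfy

$$|\mathsf E[\chi\,u(\alpha)v(\beta)]|\le2^{-jk/2}\|u\|_\infty\|v\|_\infty .\tag{13}$$

**From loss to logits:** The log-odds $g(\alpha,\beta)$ of a predictor of width $r$ form a matrix of rank at most $r$. Let $D(\alpha,\beta)$ be its excess loss on the last bit.

As a function of $g$, this loss is convex and has minimum zero at $f$. Its second derivative is $e^g/(1+e^g)^2$, which is at least $1/11$ when $|g-f|\le1$. Therefore

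$$D\ge\tfrac1{22}\min\{|g-f|^2,|g-f|\},\qquad\text{and so}\qquad|g-f|\le\sqrt{22D}+22D .$$

Suppose that $\mathsf ED\le\theta^2/2000$. Then $\mathsf E|g-f|\le\theta/4$ and $\mathsf E|g|\le2$.

**From logits to rank:** By Auerbach's lemma, a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Apply this to the column space of $g$ with the $L^1$ norm. It gives a decomposition with at most $r$ terms,

$$g=\sum_iu_i(\alpha)v_i(\beta),\qquad\mathsf E|u_i|=1,\qquad|v_i(\beta)|\le V(\beta):=\mathsf E_\alpha|g(\alpha,\beta)| .$$

Put $\zeta=\theta/10$, and define the rectangle

$$\mathcal R=\{\alpha:\max_i|u_i(\alpha)|\le r/\zeta\}\times\{\beta:V(\beta)\le2/\zeta\}.$$

By Markov's inequality, its complement has probability at most $2\zeta$. From (12),

$$\mathsf E[\chi g\mathbf 1_{\mathcal R}]\ge\theta-2\zeta\log3-\theta/4\ge\theta/2 .$$

From (13), the same expectation is at most $2r^2\zeta^{-2}2^{-jk/2}$. Thus $r^2\ge\theta^32^{jk/2}/400$, which gives $r\ge2^{jk/8}$ for large $d$.

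**Conclusion:** Every predictor of width below $2^{jk/8}$ therefore has $\mathsf ED>\theta^2/2000$. We have $\theta^2\ge\varepsilon^{1/4}$ and $j\le\log d\le\varepsilon^{-1/2}$. For large $d$, Lemma 9 gives

$$\mathcal E\ge\frac{\theta^2}{2000(2jk+1)}\ge\frac{\varepsilon^{3/4}}{6000\log(1/\varepsilon)}>\varepsilon .$$

Since $jk$ is of order $\log d\,\log(1/\varepsilon)$, the theorem follows. ∎
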